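# Generic Convergence of Exact Regularization and the Singular Values of the Coupling Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact regularization algorithm of Fernández-Cara and Moreno approaches the critical points of $f-g\circ B$ ($f,g$ convex, $B$ compact) along subsequences. We study when its bounded sequences converge as a whole, without smoothness or a Łojasiewicz inequality. In separable Hilbert spaces, this happens for every strongly convex $f$, every $g$ and a Baire generic translation of $g$ if and only if the singular values $s_n$ of $B$ satisfy
$$\liminf_{\varepsilon\downarrow0}\ |\log\varepsilon|^{-1}\sum_{s_n^2>\varepsilon}s_n^2=0 .$$
Otherwise there is a coercive problem for which no translation and no linear term gives convergence from all starting points. For arbitrary convex $f$ on a separable reflexive space, a stronger condition on $B$ suffices when the translation and a linear term are both generic. For semilinear elliptic problems with a convex subquadratic potential, a given bounded starting function yields convergence for all but countably many constant boundary values.

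**1. Introduction.** This paper is concerned with the convergence of an iterative method for nonconvex, nondifferentiable problems of the form

$$\text{Minimize } J(v)=f(v)-g(Bv)\quad\text{subject to } v\in V. \tag{1.1}$$

Here $B$ is a compact linear operator from a reflexive Banach space $V$ into a Hilbert space $H$, and $f$, $g$ are proper, convex and lower semicontinuous (lsc). With $g'_\lambda$ denoting the Yosida approximation of $\partial g$, E. Fernández-Cara and C. Moreno proposed the scheme

$$\partial f(u_{k+1})\ni B^*p_k,\qquad p_{k+1}=g'_\lambda(Bu_{k+1}+\lambda p_k). \tag{1.2}$$

Their main result [6, Theorem 2.7] applies when the scheme is well defined and $J$ is coercive and bounded below. It states that $\{u_k\}$ has weakly convergent subsequences and that their limits are critical.

For a convex problem with a solution, the proximal point algorithm converges weakly without extraction of subsequences (see [17]). In the nonconvex case, descent methods may wind forever around a curve of critical points, even in the plane (see [1], [14]). The usual remedy is a Kurdyka–Łojasiewicz inequality [3]; for differences of convex functions on $\mathbf R^n$, see [4], [10], [13]. In Hilbert spaces, the recent analysis of P. D. Khanh et al. [9] requires an inequality of this kind, a Lipschitz gradient for one of the two functions, and strong precompactness of the iterates.

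Another possibility is to ask what happens for most data. Smale's theorem [19] does this for smooth Fredholm maps, and [5] for semialgebraic problems. For differences of convex functions on $\mathbf R^n$, a substitute for Sard's theorem is provided by the size estimates for subdifferential graphs in [15] and [7]. In infinite dimension, Sard properties of polynomial maps have been related to quantitative compactness in [11]. None of these results covers (1.1) with general $f$ and $g$.

We keep the scheme unchanged and apply it to

$$J_{a,h}(v)=f(v)-\langle h,v\rangle-g(Bv+a),\qquad a\in H,\ h\in V'. \tag{1.3}$$

Let us call a sequence $\mu_n\ge0$ tending to zero *thin* if

$$\liminf_{\varepsilon\downarrow0}\ \frac1{|\log\varepsilon|}\sum_{\mu_n>\varepsilon}\mu_n=0. \tag{1.4}$$

This holds when $\mu_n=o(1/n)$ and fails when $\mu_n\ge c/n$ with $c>0$.

Suppose that $V$ and $H$ are separable Hilbert spaces and that $B$ has singular values $s_n$. If $\{s_n^2\}$ is thin and $f$ is strongly convex, we prove that for Baire generic $a$ all bounded sequences generated by the scheme converge, strongly in $u_k$ and weakly in $p_k$. If $\{s_n^2\}$ is not thin, we construct a single $g$ for which, with $f$ quadratic, some starting point gives a nonconvergent sequence *for every* $a$, $h$ and $\lambda$. Thus, for strongly convex $f$, (1.4) identifies exactly the operators for which the subsequences in [6] can generically be dispensed with. For arbitrary $f$, thinness of $\{s_n\}$ gives weak convergence for generic $(a,h)$; we do not know whether this last condition is necessary.

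The plan is the following. Section 2 contains the convergence theorem, in reflexive spaces, and Section 3 its converse. Section 4 treats the elliptic problems of [6, Section 3]. There $\{s_n^2\}$ is not thin in dimension two or more, and the maximum principle is used instead.

**2. The Unconstrained Problem.** From now on, the spaces $V$ and $H$ are real and separable, and $f$, $g$, $B$ are as in (1.1). A pair $(u,p)$ is *critical* for the data $(a,h)$ if

$$B^*p+h\in\partial f(u),\qquad p\in\partial g(Bu+a). \tag{2.1}$$

Then $u$ is a critical point of $J_{a,h}$ in the sense of [6]. For this functional, (1.2) takes the following form.

ALGORITHM 1 (with parameter $\lambda>0$).

(a) Start from any $p_0\in H$.

(b) Once $p_k$ is known, take $u_{k+1}$ and $p_{k+1}$ such that
$$\partial f(u_{k+1})\ni B^*p_k+h,\qquad p_{k+1}=g'_\lambda(Bu_{k+1}+a+\lambda p_k). \tag{2.2}$$

A *run* is any infinite sequence $\{(u_k,p_k)\}$ satisfying (2.2). Runs exist from every $p_0$ if $\operatorname{Dom}\partial f^*\supset h+R(B^*)$.

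We measure the compactness of $B$ through a factorization

$$B=D^*\Lambda C,\qquad C\in\mathcal L(V;\ell^2),\quad D\in\mathcal L(H;\ell^2),\quad \Lambda=\operatorname{diag}(s_n),\quad 0\le s_n\to0. \tag{2.3}$$

If $V$ is a Hilbert space, (2.3) always holds with the singular values of $B$. We say that $f$ is *strongly convex* if, for some $c_f>0$,

$$\langle\xi-\xi',u-u'\rangle\ge c_f|u-u'|^2\qquad\forall\,\xi\in\partial f(u),\ \xi'\in\partial f(u'). \tag{2.4}$$

THEOREM 2.5. *Let $B$ satisfy (2.3).*

(i) *Suppose that $f$ is strongly convex and $\{s_n^2\}$ is thin, and fix $h\in V'$. For all $a$ in a dense $G_\delta$ subset of $H$, every bounded run converges to a critical pair, strongly in $V$ for $u_k$ and weakly in $H$ for $p_k$.*

(ii) *Suppose that $\{s_n\}$ is thin. For all $(a,h)$ in a dense $G_\delta$ subset of $H\times V'$, every bounded run converges weakly in $V\times H$ to a critical pair.*

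*These sets do not depend on $\lambda$ or $p_0$. Moreover, for any compact $B$, all runs are bounded if $g$ is finite everywhere and $J_{a,h}$ is coercive and bounded below.*

The proof rests on a lemma of Sard type, which we establish afterwards. The symbol $\Delta$ will indicate the difference between two values of a variable.

LEMMA 2.6. *Let $\{\mu_n\}$ be positive and thin, and set $M=\operatorname{diag}(\mu_n)$. Let $\Gamma\subset\ell^2\times\ell^2$ be a set of pairs $(b,q)$ with $|q|\le R$, any two of which satisfy*
$$(\Delta b+M\Delta q,\Delta q)\ge0. \tag{2.7}$$
*Fix an index $i$ and a compact interval $I$ of positive length. Then*
$$Z=\{b;\ \text{for each } t\in I \text{ there is } (b,q)\in\Gamma \text{ with } q_i=t\}$$
*is not a neighborhood of $0$ in $\ell^2$.*

*Proof of Theorem 2.5. Step 1.* We first recall the descent argument of [6]. The second relation in (2.2) is equivalent to

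$$p_{k+1}\in\partial g\big(Bu_{k+1}+a+\lambda(p_k-p_{k+1})\big). \tag{2.8}$$

Set $\Phi(u,p)=f(u)-\langle h,u\rangle+g^*(p)-(p,Bu+a)$. The point $u_{k+1}$ minimizes $\Phi(\cdot,p_k)$, and (2.8) provides a subgradient of $g^*$ at $p_{k+1}$. Hence

$$\Phi(u_{k+1},p_{k+1})+\lambda|p_{k+1}-p_k|^2\le\Phi(u_k,p_k)<\infty\qquad(k\ge1). \tag{2.9}$$

Since $\Phi$ is bounded below on bounded sets, $\sum|p_{k+1}-p_k|^2<\infty$ for every bounded run.

Under the assumptions of the last assertion, we have $\Phi(u,p)\ge J_{a,h}(u)$. So (2.9) shows that $\{u_k\}$ is bounded and $p_{k+1}-p_k\to0$. The arguments of $\partial g$ in (2.8) then lie in a compact set. As $g$ is finite, $\partial g$ is locally bounded, and $\{p_k\}$ is bounded too.

We shall use the following closure property. If data converge strongly and corresponding critical pairs converge weakly, the limit pair is critical for the limit data. Indeed, $B$ and $B^*$ are compact, and one may pass to the limit in a subdifferential inclusion when one variable converges strongly and the other weakly. Now $(u_k,p_k)$ is critical for
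$$\big(a+\lambda(p_{k-1}-p_k),\ h+B^*(p_{k-1}-p_k)\big).$$
Consequently, every weak cluster point of a bounded run is critical for $(a,h)$.

*Step 2.* We may assume that all $s_n$ are positive and that $(u,p)\mapsto Cu+Dp$ is injective. To see this, replace each vanishing $s_n$ by $2^{-n}$ and the corresponding rows of $C$ and $D$ by zero. Then take sequences $\{\varphi_n\}$ and $\{\psi_n\}$ dense in the unit balls of $V'$ and $H$. Adjoin coordinates whose rows in $(C,D)$ are $(2^{-n}\varphi_n,0)$ and $(0,2^{-n}\psi_n)$, with diagonal entries $2^{-n}$. This leaves $B$ unchanged, and (1.4) is insensitive to rearrangement and to adjoining a summable sequence.

Put $Q(u,p)=Dp$ in case (i) and $Q(u,p)=Cu+Dp$ in case (ii). In case (i), $h$ stays fixed and the datum is $a$ alone. Given integers $i,R\ge1$ and a nondegenerate compact interval $I$ with rational endpoints, let $\mathcal E(i,I,R)$ be the set of data with this property: for every $t\in I$ there is a critical pair with $|u|+|p|\le R$ and $Q_i(u,p)=t$. By Step 1 and reflexivity, this set is closed.

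*Step 3.* We claim that $\mathcal E(i,I,R)$ has no interior point.

In case (i), let $a_0$ be such a point. Let $\Gamma$ consist of the pairs $(b,q)$ with $q=Q(u,p)$, where $(u,p)$ is critical for $(a_0+D^*b,h)$ and $|u|+|p|\le R$. The monotonicity of $\partial g$ gives

$$(\Delta b,D\Delta p)+(\Lambda C\Delta u,D\Delta p)\ge0. \tag{2.10}$$

By (2.4),
$$c_f|\Delta u|^2\le(\Lambda C\Delta u,D\Delta p)\le\|C\|\,|\Delta u|\,|\Lambda\Delta q|.$$
The second term in (2.10) is therefore at most $\|C\|^2|\Lambda\Delta q|^2/c_f$. Thus (2.7) holds with the thin sequence $\mu_n=(1+\|C\|^2)s_n^2/c_f$.

In case (ii), let $(a_0,h_0)$ be an interior point, and define $\Gamma$ in the same way from the data $(a_0+D^*b,\,h_0+C^*b)$. Besides (2.10), the monotonicity of $\partial f$ gives
$$(\Delta b,C\Delta u)+(\Lambda C\Delta u,D\Delta p)\ge0 .$$
We add the two inequalities and use $2(\Lambda C\Delta u,D\Delta p)\le(\Lambda\Delta q,\Delta q)$. This yields (2.7) with $\mu_n=s_n$.

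In both cases $q$ is bounded on $\Gamma$ and $Z$ is a neighborhood of $0$, contrary to Lemma 2.6.

*Step 4.* By Baire's theorem, the data outside all the sets $\mathcal E(i,I,R)$ form a dense $G_\delta$. For such data, consider a run with $|u_k|+|p_k|\le R$, and suppose that $t_k=Q_i(u_k,p_k)$ does not converge. Choose $I\subset(\liminf t_k,\limsup t_k)$.

For each $t\in I$ there are infinitely many $k$ with $t_k\le t\le t_{k+1}$. Along a subsequence of these, $(u_k,p_k)$ and $(u_{k+1},p_{k+1})$ converge weakly to critical pairs $(u,p)$ and $(u',p)$ with the same $p$. For fixed $p$, (2.1) defines a convex set of points $u$, since it reads $u\in\partial f^*(B^*p+h)$, $Bu+a\in\partial g^*(p)$. Some pair on the segment joining $(u,p)$ to $(u',p)$ is thus critical and has $Q_i=t$. The data then belong to $\mathcal E(i,I,R)$, a contradiction.

Hence every $Q_i(u_k,p_k)$ converges. In case (ii), injectivity shows that the run has only one weak cluster point. In case (i), $D$ is injective, so $p_k$ converges weakly to some $p$. If $(u,p)$ is a weak cluster point of the run, (2.4) gives $c_f|u_{k+1}-u|\le|B^*(p_k-p)|\to0$. □

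Lemma 2.6 will follow from an estimate whose constants do not depend on the dimension. Let $\gamma_d$ be the standard Gaussian measure on $\mathbf R^d$.

LEMMA 2.11. *Let $K\subset\mathbf R^d$ be compact, $\delta>0$ and $w\ge0$. Suppose that a map $X:K\to\mathbf R^{d-1}$, not necessarily measurable, satisfies*
$$|X(x)-X(y)|^2\ge|x-y|^2-\delta^2,\qquad|X(x)|^2\le|x|^2+w\qquad\forall x,y\in K.$$
*Then $\gamma_d(K)\le\delta e^{(1+w)/2}$.*

*Proof.* We may assume $\delta<1$. With $r=(1-\delta^2)^{1/2}$, Mehler's formula states that
$$m_d(x,y):=\delta^{-d}\exp\Big(-\frac{r|x-y|^2}{2\delta^2}+\frac{r(|x|^2+|y|^2)}{2(1+r)}\Big)=\sum_{\mathbf n\in\mathbf N^d}r^{|\mathbf n|}H_{\mathbf n}(x)H_{\mathbf n}(y).$$
Here the $H_{\mathbf n}$ are the Hermite polynomials, orthonormal for $\gamma_d$, with $H_0=1$. In particular, the kernel $m_d-1$ is positive semidefinite and $\int m_d(x,y)\,d\gamma_d(y)=1$. (For $d=0$, read $m_0=1$.) The assumptions give
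$$m_{d-1}(X(x),X(y))\le\delta e^{(1+w)/2}\,m_d(x,y).$$
For every finitely supported positive measure $\nu$ on $K$, it follows that
$$\nu(K)^2\le\iint m_{d-1}(X(x),X(y))\,d\nu\,d\nu\le\delta e^{(1+w)/2}\iint m_d\,d\nu\,d\nu .$$
The two extreme terms are continuous under weak convergence of measures on $K$. Their inequality therefore holds for $\nu=\gamma_d|_K$, in which case the last integral is at most $\gamma_d(K)$. □

*Proof of Lemma 2.6.* Suppose that $Z$ contains the ball $|b|\le\sigma$, where $0<\sigma\le\mu_i|I|$. For $0<\varepsilon<\mu_i$, set
$$A=\{n;\ \mu_n>\varepsilon\},\qquad\tau=\sum_{n\in A}\mu_n,\qquad\rho=\frac{\sigma}{\sqrt{2\tau}}.$$
For $x\in\mathbf R^A$, let $b_n(x)=\rho\sqrt{\mu_n}\,x_n$ if $n\in A$, and $b_n(x)=0$ otherwise. The Gaussian mean of $|b(x)|^2$ is $\sigma^2/2$. Hence the compact set $K=\{x;\ |b(x)|\le\sigma\}$ has Gaussian measure at least $1/2$.

Let $t_0$ be the midpoint of $I$. For each $x\in K$, choose $q(x)$ with $(b(x),q(x))\in\Gamma$ and
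$$q_i(x)=t_0-\frac{b_i(x)}{2\mu_i}\in I.$$
Define $X_n(x)=x_n+2\sqrt{\mu_n}\,q_n(x)/\rho$ for $n\in A$. The coordinate $X_i$ is constant, and we let $X$ be the vector of the remaining ones. By (2.7),
$$\rho^2\big(|\Delta X|^2-|\Delta x|^2\big)=4\sum_{n\in A}(\Delta b_n+\mu_n\Delta q_n)\Delta q_n\ge-4\sum_{n\notin A}\mu_n(\Delta q_n)^2\ge-16R^2\varepsilon .$$
Also,
$$\rho^2\big(|X|^2-|x|^2\big)\le c:=4\sigma R+4R^2\max_n\mu_n .$$
Lemma 2.11 now gives
$$\frac12\le\frac{4R\sqrt\varepsilon}{\rho}\exp\Big(\frac12+\frac{c}{2\rho^2}\Big)\le c'\sqrt\varepsilon\,e^{c'\tau},$$
with $c'$ independent of $\varepsilon$. By (1.4), the right-hand side has lower limit zero as $\varepsilon\downarrow0$, which is absurd. □

The passage from (2.7) to a comparison of distances is Minty's device [12]. Comparing Gaussian kernels under a contraction is the idea behind the entropic Kneser–Poulsen inequalities (see [2]). Step 4 adapts Ostrowski's classical argument on the connectedness of cluster sets.

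Let us add that thinness imposes no power rate of decay. Repeat a number $\varepsilon_m\le1/2$ about $\varepsilon_m^{-m}$ times, and then take $\varepsilon_{m+1}<\varepsilon_m$ so small that $|\log\varepsilon_{m+1}|$ exceeds $m$ times the sum of all previous terms. The resulting sequence is thin and belongs to no $\ell^q$ with $q<\infty$.

In fact, for Hilbert $V$, both $\{s_n\}$ and $\{s_n^2\}$ are thin *for a residual set of compact operators* in the norm topology. Indeed, the operators satisfying $s_{n+1}<\exp(-m(1+s_1+\dots+s_n))$ for some $n$ form an open set containing all operators of finite rank. On the intersection of these sets over $m\geq 1$, $\{s_n\}$ is thin, and hence so is $\{s_n^2\}$.

**3. Some Problems with Nonconvergent Iterates for All Data.** In this section $V$ is a Hilbert space, identified with its dual, and $s_1\ge s_2\ge\cdots$ are the singular values of $B$.

THEOREM 3.1. *Let $f(v)=\frac12|v|^2$ and suppose that $\{s_n^2\}$ is not thin. There is a continuous convex function $g:H\to\mathbf R$ such that, for all $a\in H$ and $h\in V$:*

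(i) *$J_{a,h}$ is coercive and bounded below;*

(ii) *for every $\lambda>0$, there is a $p_0$ for which $\{u_k\}$ does not converge weakly.*

All the hypotheses of [6, Theorem 2.7] hold for each of these functionals. Together with Theorem 2.5(i), this gives the characterization announced in the Introduction.

Set $S=BB^*$ and $\sigma_n=s_n^2$. Since $\{\sigma_n\}$ is not thin, all its terms are positive. Let $e_n$ be orthonormal vectors with $Se_n=\sigma_ne_n$. We identify $P=\operatorname{span}(e_1,e_2)$ with $\mathbf R^2$ and put $\beta=\sigma_2/20$.

The construction uses two lemmas, proved below. The first is a version of the classical spiral example (cf. [1], [14]). A small linear term may destroy such a spiral. The second lemma uses the remaining coordinates to cancel this term.

LEMMA 3.2. *There is a smooth $\omega\ge0$ on $P$, with $\omega$, $|\nabla\omega|$ and $\|\nabla^2\omega\|$ bounded by $\beta$, such that for every $\lambda>0$ some nonconvergent sequence $\{x_k\}\subset P$ satisfies*
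$$|x_k|\le2,\qquad(S+\lambda)(x_k-x_{k+1})=\nabla\omega(x_{k+1}). \tag{3.3}$$

LEMMA 3.4. *There are numbers $\kappa,\delta>0$, an integer $L\geq 1$, a set $\mathcal Z\subset P^\perp$ and maps $\alpha:\mathcal Z\to[0,\delta]^2\subset P$ and $j:\mathcal Z\to\mathbf Z/L\mathbf Z$ with the following properties.*

(a) *For $z\in\mathcal Z$, one has $(Sz,z)\le\frac\kappa2|z|^2$ and $|\alpha(z)|\le\beta$.*

(b) *To each $a\in H$ corresponds a class $j_a$ such that every point of $[0,\delta]^2$ equals $\alpha(z)$ for some $z\in\mathcal Z$ with $j(z)=j_a$ for which*
$$T(z'):=\frac\kappa2\big(|z'|^2-|z|^2\big)-(Sz+a,z'-z)-2|\alpha(z')-\alpha(z)|$$
*is at least $-\beta$ for all $z'\in\mathcal Z$, and is nonnegative when $j(z')=j(z)$.*

*Proof of Theorem 3.1.* Call $(\xi,x,z)\in P\times P\times\mathcal Z$ *admissible* if $|x|\le2$ and $\xi=5(l_1,l_2)$, where $l_1,l_2$ are integers and $l_1\equiv j(z)\pmod L$. With $\nu=\delta/(5L)$, define
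$$\psi(\xi,x,z)=\tfrac12(S(\xi+x),\xi+x)+\omega(x)+\nu\big(\tfrac12|\xi|^2+(\xi,x)\big)+(\alpha(z),x)+\tfrac\kappa2|z|^2,$$
$$g(y)=\sup\{(y,\xi+x+z)-\psi(\xi,x,z);\ (\xi,x,z)\text{ admissible}\}. \tag{3.5}$$

For $p=\xi+x+z$, Lemma 3.4(a) gives $\psi\ge\frac12((S+c)p,p)-c'$, where $c=\min(\nu,\kappa/2)$ and $c'$ is a constant. Therefore
$$g(y)\le\tfrac12((S+c)^{-1}y,y)+c',$$
and $g$ is finite, convex and continuous. Since $\|B^*(S+c)^{-1}B\|=\sigma_1/(\sigma_1+c)<1$, assertion (i) follows.

Now set $\bar a=a+Bh$, and let $a_P$ be its projection on $P$. By (2.8), runs are characterized by $u_{k+1}=B^*p_k+h$ and

$$p_{k+1}\in\partial g(y_k),\qquad y_k=Sp_k+\bar a+\lambda(p_k-p_{k+1}). \tag{3.6}$$

As $\nu\xi=(\delta/L)(l_1,l_2)$, we can choose $\xi$ with $l_1\equiv j_{\bar a}$ and $a_P-\nu\xi\in[0,\delta]^2$. Let $z$ be given by Lemma 3.4(b) for $\bar a$, with $\alpha(z)=a_P-\nu\xi$. We claim that
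$$p_k=\xi+x_k+z$$
satisfies (3.6), where $\{x_k\}$ comes from Lemma 3.2.

Write $x=x_{k+1}$. It suffices to show that $(\xi,x,z)$ attains the supremum in (3.5) for $y=y_k$. By (3.3), the projection of $y_k$ on $P$ is $S(\xi+x)+\nabla\omega(x)+\nu\xi+\alpha(z)$. Let $(\xi',x',z')$ be admissible and put $d=\xi'+x'-\xi-x$. Expanding, and using $|x'|\le2$, we obtain
$$\psi(\xi',x',z')-\psi(\xi,x,z)-(y_k,d+z'-z)\ge A_1+A_2+T(z'),$$
where
$$A_1=\tfrac12(Sd,d)+\omega(x')-\omega(x)-(\nabla\omega(x),d)-(\alpha(z),\xi'-\xi),$$
$$A_2=\nu\big(\tfrac12|\xi'-\xi|^2+(\xi'-\xi,x')\big).$$

One has $A_2\ge0$, because $|\xi'-\xi|$ is either zero or at least $5$. If $\xi'=\xi$, then $A_1\ge0$ by the bound on $\nabla^2\omega$, and $T(z')\ge0$ since $j(z')=j(z)$. If $\xi'\ne\xi$, then $|d|\ge|\xi'-\xi|/5\ge1$, so that
$$A_1+T(z')\ge\tfrac12\sigma_2|d|^2-6\beta|d|-2\beta>0 .$$
This proves the claim. The projection of $Bu_{k+1}$ on $P$ is $Sx_k$ plus a constant, so $\{u_k\}$ does not converge weakly. □

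*Proof of Lemma 3.2.* In polar coordinates $(r,\theta)$, set $\omega=0$ for $r\le1$ and
$$\omega=\varepsilon e^{-s}\big(16-15\cos(s-\theta)\big),\qquad s=\frac1{r-1},\qquad\text{for } r>1.$$
This function is smooth and satisfies the required bounds if $\varepsilon>0$ is small. It has no critical point with $r>1$, since there $(\partial_s+\partial_\theta)\omega=-\omega<0$.

Let $x_0$ be the point with $s=\theta=2$. The equation in (3.3) determines $x_{k+1}$ by the contraction principle. For $d=x_k-x_{k+1}$ and $0\le t\le1$,
$$(\nabla\omega(x_{k+1}+td),d)\ge(\sigma_2-\beta)|d|^2\ge0 .$$
So $\omega$ is nonincreasing along the polygonal line $x_0,x_1,\dots$. Since $\omega\ge\varepsilon/e>\omega(x_0)$ for $r\ge2$, we have $|x_k|\le2$.

Suppose that $x_k$ converges. Its limit is a critical point of $\omega$, so the polygonal line, completed by the limit, is a continuous path which meets the unit circle at a first instant. As this instant is approached, $s\to\infty$ while a continuous determination of $\theta$ converges. For all large integers $m$, the path therefore passes first through a point with $s-\theta=2\pi m$ and later through one with $s-\theta=2\pi m+\pi$. The ratio of the later value of $\omega$ to the earlier one tends to $31e^{-\pi}>1$, a contradiction. □

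*Proof of Lemma 3.4. Step 1: Blocks of indices.* Since (1.4) fails, there are $c_0>0$ and $n_0\ge2$ with
$$\sigma_1+\dots+\sigma_n\ge c_0\log(1/\sigma_n)\qquad(n>n_0).$$
Set $\kappa=\min(1/2,c_0/500)$ and $r_n=\sigma_n/\kappa$, and enlarge $n_0$ so that $r_n\le1/2$ for $n>n_0$. Let $L$ be a large integer, $L_1=L$ and $L_{m+1}=L_m^2$. As $\sum r_n=\infty$, we can cut $\{n>n_0\}$ into consecutive finite blocks $I_m$ with
$$120\log L_m\le\sum_{n\in I_m}r_n\le121\log L_m .$$
For $n\in I_m$ and $L$ large enough,
$$c_0\log(1/\sigma_n)\le\sigma_1+\dots+\sigma_{n_0}+242\kappa\log L_m\le c_0\log L_m .$$
Consequently, again for $L$ large and for all $m$,

$$r_n\ge2/L_m\quad(n\in I_m),\qquad\operatorname{card}I_m\le L_m^2. \tag{3.7}$$

*Step 2: The set $\mathcal Z$.* Introduce the sets of shifts and of digits
$$\Theta_m=\{0,1/L_m,\dots,1-1/L_m\},\qquad\mathcal D_m=\{0,\dots,L_m^7-1\}^2 .$$
A *face* of $(\mathbf Z/2\mathbf Z)^{I_m}$ is a subset obtained by fixing some coordinates. There is a map
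$$\chi_m:(\mathbf Z/2\mathbf Z)^{I_m}\to\mathcal D_m\times\Theta_{m+1}$$
which takes all $L_m^{16}$ possible values on each face of dimension at least $30\log L_m$. Indeed, such a face has at least $L_m^{20}$ points, so a uniformly random map fails with probability at most $3^{L_m^2}L_m^{16}\exp(-L_m^4)<1$.

Put $\eta_m=L_m^{-3}$. Let $\mathcal Z$ be the set of vectors $z=\sum_{n>n_0}z_ne_n\in H$ such that, for every $m$,
$$z_n=\eta_m(k_n+\theta_m)\quad(n\in I_m),\qquad\chi_m\big((k_n\bmod2)_{n\in I_m}\big)=(d_m,\theta_{m+1}),$$
with $k_n\in\mathbf Z$, $\theta_m\in\Theta_m$ and $d_m\in\mathcal D_m$. These quantities are determined by $z$. Each block thus encodes a digit and the shift of the next block. Define
$$\delta_m=\frac{\kappa}{12}L_m^{-7},\qquad\delta=\delta_1,\qquad\alpha(z)=\sum_{m\ge1}\delta_{m+1}d_m,\qquad j(z)=L\theta_1 .$$
Since $\delta_m=L_m^7\delta_{m+1}$, the sums $\sum_{l\ge m}\delta_{l+1}d_l$ with arbitrary digits fill exactly $[0,\delta_m]^2$. Property (a) is clear for large $L$.

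*Step 3: The choice of $z$.* Fix $a$ and write $a_n=(a,e_n)$. Call a real number $t$ *good* for $n\in I_m$ if
$$\Big|(1-r_n)t-\frac{a_n}{\kappa\eta_m}\Big|\le\frac12-\frac{r_n}4 .$$
The good numbers form a closed interval of length $(1-r_n/2)/(1-r_n)\ge1+r_n/2$. So $\theta+\mathbf Z$ always contains a good number. By (3.7), it contains two consecutive ones for at least $\lfloor L_mr_n/2\rfloor\ge L_mr_n/4$ values $\theta\in\Theta_m$. Averaging over $\theta$, we find $\theta_m^*\in\Theta_m$ for which this happens for at least $30\log L_m$ indices $n\in I_m$. Set $j_a=L\theta_1^*$.

Let $d_m$ be digits of a prescribed point of $[0,\delta]^2$. Consider the families $(k_n)_{n\in I_m}$ for which every $k_n+\theta_m^*$ is good. Their parities cover a face of dimension at least $30\log L_m$, so on one of them $\chi_m$ takes the value $(d_m,\theta_{m+1}^*)$. Make such a choice in each block and set $z_n=\eta_m(k_n+\theta_m^*)$. Then $|z_n|\le2|a_n|/\kappa+\eta_m$, which is square summable by (3.7). We obtain $z\in\mathcal Z$ with $j(z)=j_a$ and the prescribed $\alpha(z)$.

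*Step 4: The estimates of $T$.* With $w_n=(\sigma_nz_n+a_n)/\kappa$, we have $|z_n-w_n|\le\eta_m(1/2-r_n/4)$ for $n\in I_m$, and

$$T(z')=\frac\kappa2\sum_{n>n_0}\big(|z_n'-w_n|^2-|z_n-w_n|^2\big)-2|\alpha(z')-\alpha(z)|. \tag{3.8}$$

The blocks $I_l$ with $l\ge m$ contribute at least $-\frac14\sum_{l\ge m}L_l^2\eta_l^2\ge-\frac12L_m^{-4}$ to the sum. Hence $T(z')\ge-\kappa L^{-4}/4-3\delta\ge-\beta$ for large $L$.

Finally, suppose that $j(z')=j(z)$ and $z'\ne z$, and let $I_m$ be the first block on which they differ. The two vectors have the same shift $\theta_m$ and the same digits $d_l$ for $l<m$. If $n\in I_m$ and $z'_n\ne z_n$, then $|z'_n-w_n|\ge\eta_m(1/2+r_n/4)$. The corresponding term of the sum in (3.8) is thus at least $\eta_m^2r_n/2\ge L_m^{-7}$. Therefore
$$T(z')\ge\frac\kappa2\Big(L_m^{-7}-\frac12L_m^{-8}\Big)-2\sqrt2\,\delta_m\ge(3-2\sqrt2)\delta_m>0.\qquad\square$$

Lemma 3.2 only uses $\sigma_2>0$. It shows that the exceptional set in Theorem 2.5 cannot be removed, even when $B$ has rank two: take $a=0$, $h=0$, and $g^*(x)=\frac12(Sx,x)+\omega(x)$ on the disc $|x|\le2$ of $P$, with $g^*=\infty$ elsewhere.

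**4. Applications: Elliptic Problems with Discontinuous Nonlinearities.** Let $\Omega\subset\mathbf R^N$ be a bounded smooth domain. Take $V=H_0^1(\Omega)$, $H=L^2(\Omega)$, $B$ the embedding and $f(v)=\frac12\int_\Omega|\nabla v|^2dx$. Then $S=BB^*$ is the inverse of the Dirichlet Laplacian $-\Delta$, and Weyl's law gives $s_n^2\sim cn^{-2/N}$. For $N=1$, Theorem 2.5(i) applies to every $g$. For $N\ge2$, Theorem 3.1 applies.

The function (3.5) is not defined by a local integrand, and for integral functionals a positive result holds in every dimension. Let $G:\overline\Omega\times\mathbf R\to\mathbf R$ be continuous and convex in its second variable, with

$$G(x,s)\le\frac{c_1}2s^2+c_2,\qquad0\le c_1<\lambda_1, \tag{4.1}$$

where $\lambda_1$ is the first Dirichlet eigenvalue. For $t\in\mathbf R$, consider the problem

$$\text{Find } u\in H^2(\Omega)\cap H^1_0(\Omega)\text{ such that }-\Delta u\in\partial G(x,u+t)\ \text{ a.e. in }\Omega. \tag{4.2}$$

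Thus $u+t$ solves problem (3.1) of [6] with boundary value $t$. With $g(q)=\int_\Omega G(x,q)\,dx$, $a=t$ and $h=0$, Algorithm 1 becomes

$$u_{k+1}=Sp_k,\qquad p_{k+1}(x)=G'_\lambda\big(x,u_{k+1}(x)+t+\lambda p_k(x)\big). \tag{4.3}$$

Here $G'_\lambda(x,\cdot)$, the Yosida approximation of $\partial G(x,\cdot)$, is nondecreasing and Lipschitz with constant $1/\lambda$.

THEOREM 4.4. *Let $G$ be as above, and fix $\lambda>0$ and $p_0\in L^\infty(\Omega)$. For all $t$ outside a countable set, which may depend on $\lambda$ and $p_0$, the sequence $\{u_k\}$ in (4.3) converges in $W^{2,q}(\Omega)$, for every finite $q$, to a solution $u$ of (4.2). Moreover, $G(x,\cdot)$ is differentiable at $u(x)+t$ for a.e. $x$. For almost every $t$, and any finite $r\ge2$ with $r>N/2$,*
$$|p_k+\Delta u|_{L^1}=O(k^{-1/(2r)}).$$

*Proof.* Constants denoted by $c$ may depend on $t$, but not on $k$.

*Step 1: A uniform bound.* Convexity, continuity and (4.1) imply $|y|\le c_3(1+|s|)$ for all $y\in\partial G(x,s)$. Also, $g$ is finite and $J_{t,0}$ is coercive and bounded below. By Step 1 of the proof of Theorem 2.5, the run is bounded in $H_0^1\times L^2$, and $d_k=p_{k+1}-p_k$ satisfies $\sum|d_k|_{L^2}^2<\infty$.

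If $y=G'_\lambda(x,w)$, then $y\in\partial G(x,s)$ with $s=w-\lambda y$. When $|y|>c_3$, monotonicity forces $y$ and $s$ to have the same sign, whence $|w|\ge(\lambda+1/c_3)|y|-1$. It follows that, pointwise,
$$|p_{k+1}|\le\vartheta|p_k|+c(1+|u_{k+1}|),\qquad\vartheta=\frac{\lambda}{\lambda+1/c_3}<1 .$$
A bound for $\{u_k\}$ in $L^q$ thus gives one for $\{p_k\}$ in $L^q$ and, if $q$ is finite, one for $\{u_k\}$ in $W^{2,q}$. After finitely many applications of Sobolev's embedding, $\{p_k\}$ is bounded in $L^\infty$.

*Step 2: Small increments.* Set $w_k=(S+\lambda)p_k+t$ and $W_k=w_{k+1}-w_k=Sd_k+\lambda d_k$. We claim that

$$\min_{j\le k}|W_j|_{L^\infty}\le\delta_k:=c\,k^{-1/(2r)}. \tag{4.5}$$

Since $S$ maps $L^r$ into $L^\infty$, the numbers $\varepsilon_i=|Sd_i|_{L^\infty}$ satisfy
$$\sum\varepsilon_i^r\le c\sum|d_i|_{L^r}^r\le c\sum|d_i|_{L^2}^2<\infty .$$
Let $\ell=\lfloor k^{1/(2r)}\rfloor$. Some set $A$ of $\ell$ consecutive indices in $\{1,\dots,k\}$ has $\sum_A\varepsilon_i^r\le c\ell/k$. By Hölder's inequality, $E:=\sum_A\varepsilon_i\le c\ell k^{-1/r}$.

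Let $j$ be the last index of $A$, and suppose that $W_j(x)>E$. Since $p_{i+1}=G'_\lambda(\cdot,w_i)$, the number $\lambda d_i(x)$ lies between $0$ and $W_{i-1}(x)$. Backward induction on $i\in A$ then gives
$$W_{i-1}(x)\ge\lambda d_i(x)\ge W_j(x)-(\varepsilon_i+\dots+\varepsilon_j)>0 .$$
Summing over $A$, we get $\ell\,(W_j(x)-E)\le2\lambda\sup_i|p_i|_{L^\infty}$. The case $W_j(x)<-E$ is symmetric. So $|W_j|_{L^\infty}\le E+c/\ell$, which proves (4.5).

*Step 3: Comparison.* We now display the dependence on $t$. One has
$$w_{k+1}(t)=F(w_k(t))+t,\qquad F(w)=(S+\lambda)G'_\lambda(\cdot,w).$$
By the maximum principle, $F$ preserves order. In particular, $w_k(t)$ is nondecreasing in $t$.

Let $\delta\ge\delta_k$, and choose $j\le k$ with $|W_j(t)|_{L^\infty}\le\delta$. Then $w_l(t+\delta)\ge w_j(t)$ for all $l\ge j$. This is clear for $l=j$, and it passes from $l$ to $l+1$ because
$$w_{l+1}(t+\delta)\ge F(w_j(t))+t+\delta=w_{j+1}(t)+\delta\ge w_j(t).$$
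After $k-j$ further iterations, we obtain $w_l(t+\delta)\ge w_k(t)$ for all $l\ge k$. In the same way, $w_l(t-\delta)\le w_k(t)$ for $l\ge k$. Writing $w^-$ and $w^+$ for the pointwise lower and upper limits of $w_l$, we have

$$w^+(t-\delta)\le w_k(t)\le w^-(t+\delta)\quad\text{a.e., whenever }\delta\ge\delta_k. \tag{4.6}$$

Hence $w^+(t)\le w^-(t+\delta)$ for every $\delta>0$.

*Step 4: Conclusion.* The function $m(t)=\int_\Omega w^-(t)\,dx$ is finite and nondecreasing, so it is continuous outside a countable set. At a point of continuity, the last inequality gives $w^+(t)=w^-(t)=:w(t)$ a.e. By dominated convergence, $p_k(t)\to p(t)=G'_\lambda(\cdot,w(t))$ in every $L^q$ with $q$ finite. Therefore $u_k(t)\to u(t)=Sp(t)$ in $W^{2,q}$. Since $w=u+t+\lambda p$, we have $p\in\partial G(x,u+t)$, and $u$ solves (4.2).

If $t_1<t<t_2$ are points of continuity of $m$, then $u(t_1)+t_1<u(t)+t<u(t_2)+t_2$. By monotonicity,
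$$\partial G(x,u(t)+t)\subset[p(t_1),p(t_2)]\quad\text{a.e.}$$
The integral of $p(t_2)-p(t_1)$ is at most $(m(t_2)-m(t_1))/\lambda$, which tends to zero as $t_1,t_2\to t$. So this subdifferential is a single point a.e.

Finally, by (4.6), both $w_k(t)$ and $w(t)$ lie between $w^-(t-\delta_k)$ and $w^-(t+\delta_k)$. Thus
$$\lambda|p_{k+1}(t)-p(t)|_{L^1}\le m(t+\delta_k)-m(t-\delta_k).$$
This is $O(\delta_k)$ wherever $m$ is differentiable, hence for almost every $t$. □

Comparison with sub- and supersolutions goes back to monotone iteration methods (see [18]). The argument that an ordered family of orbits has only countably many exceptional members is in the spirit of M. W. Hirsch [8]. Here $p_0$ need not be a sub- or supersolution, and neither differentiability nor strong monotonicity of $F$ is used. For the related parabolic equation, bounded trajectories can fail to converge even with a smooth nonlinearity (see [16]).
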